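# Minimax Regret Of Service-Oriented Bandit Learning Under Hidden Cloud Congestion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud that serves $M$ mobile devices, each with $S$ transmission settings, must choose among $H=\binom{M+S-1}{S-1}$ joint profiles under each of $T$ wireless contention levels. Every profile induces one of $G$ congestion levels through an unknown map. For this model, Atan, Andreopoulos, Tekin and van der Schaar proved regret of order $TH\ln k/\Delta^2$ after $k$ transactions, where $\Delta$ is the minimum gap. We give a polynomial-time algorithm that shares information across contention levels, together with a matching lower bound. For $M\ge S^2$, and under explicit size conditions on $T$, $H$ and $k$, the minimax regret is, up to absolute constants,**

$$\min\{\sqrt{GHk},\,TH\}+\frac{TH}{\nu\Delta}\ln\Big(1+\frac{\Delta}{T}\sqrt{\frac{\nu Gk}{H}}\Big).$$

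**Here $\nu=1$ for arbitrarily dependent devices, and $\nu=M\le1/\Delta$ for independent devices. The contention sequence is arbitrary, and the congestion levels need not be separated. The bound improves on running a minimax-optimal bandit algorithm at each contention level by a factor of up to $\sqrt{T/G}$.**

***Index Terms*—multi-armed bandits, contextual learning, minimax regret, cloud computing, hidden congestion**

## I. Introduction

Recognition services for mobile video place their heavy computation in the cloud. The probability that a request succeeds depends on the bitrate and number of frames sent, on contention in the wireless medium, and on the congestion that the devices jointly create at the server. These effects are hard to model beforehand, so good settings must be learned while the service runs.

Atan *et al.* [1] formulated this task as a contextual bandit problem. Their main multi-user result [1, Theorem 2] bounds the regret of the cloud by

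$$M\,TH\Big(1+\frac{4b\ln k}{\Delta_{\min}^2}+2\sum_{l\le k}l^{-2b}\Big),\qquad b>\tfrac12. \tag{1}$$

The leading factor $M$ reflects the scale of the reward, and we drop it in comparisons. Their algorithm learns every profile afresh at every contention level. However, the map from profiles to congestion levels is the same at all contention levels. This paper determines how much that shared map is worth when it is neither known nor observed.

### A. Related Work

A stronger baseline than (1) is to run MOSS [2], [3] separately in each context. This gives regret of order

$$\frac{TH}{\Delta}\ln\Big(1+\Delta\sqrt{\frac{k}{TH}}\Big). \tag{2}$$

If the congestion map were known, the problem would be a combinatorial semi-bandit [4] with $GS$ parameters per context. As in [1, Algorithm 2], our learner is not given this map.

Several lines of work learn a hidden structure shared by contexts. In latent and context-lumpable bandits [5]–[7], the *contexts* form $r$ groups. Lee *et al.* [6] obtain regret $\tilde O(\sqrt{r^3(T+H)k})$ for i.i.d. contexts, and Lu and Zhang [7] continue this line. Our contexts need not form groups. Our reward matrix has rank $r\le GS$, and Jedra *et al.* [8] obtain $\tilde O(r^{5/4}(T+H)^{3/4}\sqrt k)$ for such matrices, assuming i.i.d. contexts, incoherence and good conditioning.

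The closest algorithmic idea is due to Azizi *et al.* [9], who grow a set of useful arms by occasional random exploration. Their tasks arrive one after another and share a few optimal arms. Here contexts interleave arbitrarily, and a single congestion level can contain many profiles that are optimal in different contexts.

On the negative side, Tirinzoni *et al.* [10] show that an unknown shared representation can be useless asymptotically. Our lower bound exhibits this effect and locates the horizon at which it sets in.

### B. Paper Contribution

- We give an anytime algorithm whose regret bound holds for every congestion map and every fixed contention sequence (Theorem 1).
- We prove a finite-time lower bound (Theorem 2). In the range stated in Theorem 3, the bounds agree up to absolute constants in all of $T,G,S,M,\Delta$ and $k$.
- For independent devices, the minimax regret has four phases: square-root growth, a plateau, slower square-root growth and logarithmic growth.

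**Table I. Comparison with other work on finite-context bandits.**

| | [1] | [2], [3] | [6], [8] | [9] | This work |
|---|---|---|---|---|---|
| Sharing across contexts | No | No | Yes | Yes | Yes |
| Context arrivals | Arbitrary | Arbitrary | i.i.d. | Consecutive | Arbitrary |
| Reward structure needed beyond [1] | No | No | Yes | Yes | No |
| Minimax order in the model of [1] | No | Only for very large $k$ | No | No | Yes |

Section II states the model. Section III gives the algorithm and its analysis, Section IV gives the lower bound, and Section V concludes. The lemmas are proved in Appendix A.

## II. System Model

We use the service-oriented model of [1]. The sets of contention levels (contexts), congestion levels and settings are $\mathcal T,\mathcal G,\mathcal A$, of sizes $T$, $G$ and $S\ge2$. A profile $h\in\mathcal H$ lists the number $h_a$ of devices that use each setting $a$. Its support is $\sigma(h)=\{a:h_a>0\}$. The maps $g:\mathcal H\to\mathcal G$ and $\mu:\mathcal T\times\mathcal G\times\mathcal A\to(0,1)$ are unknown. We assume $GS\le H$ throughout.

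The sequence $t(1),t(2),\ldots$ is arbitrary and fixed in advance. Transaction $l$ has two steps:

1) The cloud observes $t=t(l)$ and chooses a profile $h=h(l)$.
2) Each device with setting $a$ succeeds with probability $\mu(t,g(h),a)$. For every $a\in\sigma(h)$, the cloud observes the fraction $Y_a$ of these devices that succeed.

Given $(t,h)$, the outcomes are drawn from a fixed law, independently of the past. The reward is $Z=\sum_a(h_a/M)Y_a$, and its mean is $\eta(t,h)$. Let $\nu\in[1,M]$ satisfy

$$E\,e^{\theta(Z-\eta(t,h))}\le e^{\theta^2/(8\nu)}\quad\text{for all }\theta,t,h. \tag{3}$$

By Hoeffding's lemma, $\nu=1$ is always valid, and $\nu=M$ is valid for independent devices.

**Definition 1 (Regret and Minimum Gap).** Fix an optimal profile $h_t^*$ for each $t$, and let $\delta(t,h)=\eta(t,h^*_t)-\eta(t,h)$. Let $\Delta_{\min}$ be the smallest positive value of $\delta$. With $\delta_l=\delta(t(l),h(l))$, put

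$$R(k)=E\sum_{l\le k}\delta_l,\qquad R_\Delta(k)=E\sum_{l\le k}\delta_l\mathbf 1\{\delta_l\ge\Delta\}.$$ ■

The second quantity is a lenient regret in the sense of [11]. It equals $R(k)$ when $\Delta\le\Delta_{\min}$, and $R(k)\le R_\Delta(k)+k\Delta$ always holds.

**Definition 2 (Rate Function).** For $D>0$, let $\Psi_D=\Psi'_D+\Psi''_D$, where

$$\Psi'_D(k)=\min\{\sqrt{DHk},TH\},\qquad \Psi''_D(k)=\frac{TH}{\nu\Delta}\ln\Big(1+\frac\Delta T\sqrt{\frac{\nu Dk}H}\Big).$$

The upper bound uses

$$m=1+\frac{S(S-1)}{M+S-1},\qquad D=Gm,\qquad d=GS,\qquad Q=\frac{dH}\Delta+\frac{d^2T\ln H}{\Delta^2}.$$ ■

We always have $G\le D\le d$, and $D\le2G$ when $M\ge S^2$. The letters $c,C$ denote positive absolute constants.

## III. Centralized Bandit Learning Under Hidden Congestion

### A. Proposed Service-Oriented Learning Algorithm

The cloud keeps a set $\mathcal B$ of *representative* profiles. In each context it estimates their per-setting recognition rates $\hat\mu(t,b,a)$. For each profile $h$, it also keeps the set $\mathcal C(h)\subseteq\mathcal B$ of representatives that might share the level of $h$. These sets are common to all contexts. The predicted value of $h$ is

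$$U(t,h)=\sum_{a\in\sigma(h)}\frac{h_a}M\max\{\hat\mu(t,b,a):b\in\mathcal C(h),\ a\in\sigma(b)\},$$

with $\max\varnothing=0$. Exploitation follows these predictions until they are refuted. Exploration looks for a profile that beats all of them.

Exploration uses one-sided sequential tests in the spirit of Page [12]. A profile is retested at an exponentially decreasing rate, an idea related to minimum empirical divergence sampling [13].

Time is divided into blocks of lengths $K_0=4H^2$ and $K_{i+1}=K_i^2$. The algorithm and its clock $l$ restart in each block. In a block of length $K$, set

$$\varepsilon=\frac\Delta{16},\quad L=2\ln K,\quad r_j=\sqrt{\frac Lj},\quad n=\Big\lceil\frac L{\varepsilon^2}\Big\rceil,\quad\lambda_0=\min\Big\{\varepsilon,\frac H{nTd}\Big\},$$

$$\lambda_l=\min\Big\{\lambda_0,\sqrt{\frac{DH}l}+\frac DT\Big\},\qquad\lambda'_l=\min\Big\{\lambda_0,\sqrt{\frac{DH}{\nu l}}+\frac{D\Delta}T\Big\}.$$

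Let $z(h)=S-|\sigma(h)|$. Let $\omega$ be the distribution on $\mathcal H$ with $\omega(h)\propto(m+z(h))^2$.

The odd-numbered visits to a context are its *exploitation slots*, and the even-numbered visits are its *exploration slots*. An *era* is a maximal interval of transactions during which $\mathcal B$ is fixed.

---

**Algorithm 1: Service-Oriented Learning With Shared Representatives (one block)**

Initially $\mathcal B$ and all $\mathcal C(h)$ are empty, and all counters $N(t,w,h)$ are zero.

*At an exploitation slot of context $t$:*

1. **Calibration.** If some $b\in\mathcal B$ is not yet calibrated in $t$, play the oldest such $b$. After $n$ such plays it is calibrated, and its sample means are stored as $\hat\mu(t,b,a)$.
2. **Run.** Otherwise, this is a *run slot*.
   - If $t$ has no run in progress, start one. Put $u=\varepsilon\lfloor\max_hU(t,h)/\varepsilon\rfloor$ and draw the run's profile uniformly from $\{h:U(t,h)\ge u\}$. The run's *benchmark* is $w=u+5\varepsilon$.
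   - Play the run's profile $h$. Let $\bar Y_a$ be the means over the $j$ plays of this run so far.
   - Delete from $\mathcal C(h)$ every $b$ with $\hat\mu(t,b,a)>\bar Y_a+r_j+\varepsilon$ for some $a\in\sigma(b)\cap\sigma(h)$. A deletion ends all runs on $h$, in all contexts.

*At an exploration slot $l$ of context $t$:*

3. **Launch.** The slot is *open* if $t$ has no trial in progress and the previous visit to $t$ was a run slot of the current era. An open slot inherits that run's benchmark $w$. At an open slot:
   - Draw $h\sim\omega$ and let $j=N(t,w,h)$.
   - Launch a trial of $h$ with probability $\lambda_l$ if $j=0$, and with probability $\lambda'_le^{-\nu\Delta j}$ otherwise.
   - On launch, increment $N(t,w,h)$ and draw $I$ uniformly from $\{1,\ldots,n\}$. The trial keeps the benchmark $w$.
4. **Play.** If $t$ has a trial in progress, play its profile. Otherwise, repeat the profile of the previous visit and ignore the outcome.
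5. **Test.** Abandon the trial after its $j$th play if $j<I$ and $\sum_{i\le j}(Z_i-w)\le-1$. A trial that reaches $n$ plays is *complete* and ends. Let $\bar Z$ be its mean.
   - If $\bar Z\ge w-2\varepsilon$, the trial is *successful*. If it was also launched in the current era, add $h$ to $\mathcal B$ and to every $\mathcal C(h')$, and end all runs.
   - If $\bar Z\ge w+2\varepsilon$, also reset $N(t,w,h)$ to zero.

---

Each transaction takes time polynomial in $T$, $H$ and $S$.

### B. Analysis

Until Theorem 1, we consider the first $k\le K$ transactions of one block.

Give every transaction an independent random seed. An exploitation seed contains the uniform draw and, independently, an outcome for each profile. An exploration seed contains the launch randomness, $I$, and $n$ outcomes for each profile. Thus the length and result of a trial are determined at its launch, even if time runs out before it ends.

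Let $\mathcal E$ be the event that every per-setting mean of $j$ outcomes is within $r_j$ of its expectation. This ranges over all calibrations, all initial segments of runs, and the $n$ outcomes of every launched trial.

Call $h$ *covered* if, for each $a\in\sigma(h)$, some $b\in\mathcal B$ has $g(b)=g(h)$ and $a\in\sigma(b)$. Let $\kappa$ be the first transaction at whose end a covered profile is added, or $k$ if there is none. All counts and sums over slots below stop at $\kappa$.

**Lemma 1 (Validity of the Representatives).** We have $\Pr\{\mathcal E^c\}\le1/K$, and $\kappa=k$ on $\mathcal E$. On every sample path, up to $\kappa$:

(i) there are at most $d+1$ eras, and $|\mathcal B|\le d$ during them;

(ii) at most $T(d+1)$ successful trials are launched;

(iii) the added profiles satisfy $\sum_b1/\omega(b)\le12DH$.

*Proof:* In Appendix A. ■

Many contexts may work on the same false prediction at once. Choosing the profile of each run at random limits this duplication.

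**Lemma 2 (Number of Runs).** The number $N_{\rm run}$ of runs satisfies $E[N_{\rm run}]\le C\Delta Q$.

*Proof:* In Appendix A. ■

At a run slot or open slot $l$ with context $t$ and benchmark $w_l$, define the *deficits*

$$x_l=\eta(t,h_t^*)-w_l,\qquad y_l=x_l\mathbf 1\{x_l\ge8\varepsilon\}.$$

At an open slot, let $p_l$ be the probability of launching a trial given that $h^*_t$ is drawn. Put $f(x)=\min\{1,\nu\max(x,0)\}$. The next bound has no factor $T$, although trials in different contexts overlap and may stall.

**Lemma 3 (Discovery Bound).** $E\sum_{l\text{ open}}p_lf(x_l)\le26DH$.

*Proof:* In Appendix A. ■

Write $V=\Psi_D(k)+QL$.

**Lemma 4 (Total Deficit).** $E\sum_{l\text{ open}}y_l\le CV$.

*Proof:* In Appendix A. ■

Let $\ell_l$ be the length of the trial launched at $l$, and zero if none is launched.

**Lemma 5 (Regret Bound for Trials).** $E\sum_{l\text{ open}}(\delta_l+y_l)\ell_l\le CV$.

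*Proof:* In Appendix A. ■

**Lemma 6 (Regret Bound for Exploitation Slots).** $E\big[\mathbf 1_{\mathcal E}\sum_{l\text{ exploitation}}\delta_l\mathbf 1\{\delta_l\ge\Delta\}\big]\le CV$.

*Proof:* In Appendix A. ■

**Theorem 1.** *Suppose that (3) holds and $0<\Delta\le1/\nu$. For every $g$, $\mu$, contention sequence and $k\ge1$, Algorithm 1 with restarts satisfies*

$$R_\Delta(k)\le C\big(\Psi_D(k)+Q\ln(2kH)\big). \tag{4}$$

*If $\Delta\le\Delta_{\min}$, the same bound holds for $R(k)$.*

*Proof:* Within a block, $\mathcal E^c$ costs at most $1$. Every slot is an exploitation slot, a repetition of one, or part of a trial. Lemmas 5 and 6 therefore bound the cost of the block by $CV$.

The value of $L$ doubles from block to block and is at most $4\ln(2kH)$ in the last block. Hence the terms $QL$ sum as claimed.

For $0\le\alpha\le1$ and $v\ge4$,

$$(1+\alpha v)^{3/2}\le1+\tfrac32\alpha v\sqrt{1+v}\le1+\alpha v^2.$$

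Taking $\alpha=\frac\Delta T\sqrt{\nu D/H}$ and $v=\sqrt{K_i}$ gives $\Psi''_D(K_{i+1})\ge\frac32\Psi''_D(K_i)$. Also $\Psi'_D(K_i)\le\Psi''_D(K_{i+1})/\ln2$, because $K_i\ge\nu$, $\nu\Delta\le1$ and $\ln(1+s)\ge\min(1,s)\ln2$. The terms $\Psi_D$ of all blocks thus sum to at most $C\Psi_D(k)$. ■

## IV. Limits of Centralized Learning

### A. Lower Bound

**Definition 3 (Minimax Regret).** Let $R^*_1(k)$ be the smallest worst-case value of $R(k)$ that an algorithm can guarantee, over all contention sequences and all environments with $\Delta_{\min}\ge\Delta$. Let $R^*_M(k)$ be the same quantity when the devices are independent. ■

**Lemma 7 (Regret on Planted Environments).** Let $\nu\in\{1,M\}$, $3\le G\le T$, $k\ge T$ and $J=G-2$. For all real $\theta\in[J,T]$ and $\gamma\in[\Delta,1/4]$,

$$R_\nu^*(k)\ge\max\Big\{\frac\gamma{16}\min\Big(\frac{Jk}\theta,\theta H\Big),\ \frac{\theta H}{144\nu\gamma}\ln\Big(1+\frac{\nu\gamma^2Jk}{\theta^2H}\Big)\Big\}.$$

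*Proof:* In Appendix A. ■

**Theorem 2.** *If $\nu\in\{1,M\}$, $3\le G\le T$, $\Delta\le1/4$ and $k\ge\max\{T,GH\}$, then $R^*_\nu(k)\ge c\,\Psi_G(k)$.*

*Proof:* With $\gamma=1/4$ and $\theta=\min\{T,\sqrt{Jk/H}\}$, the first bound of Lemma 7 gives $c\Psi'_J(k)$.

For the second bound, put $s(\theta,\gamma)=\frac\gamma\theta\sqrt{\nu Jk/H}$. If $s(T,\Delta)\ge1/4$, take $(\theta,\gamma)=(T,\Delta)$ and use $\ln(1+s^2)\ge\frac14\ln(1+s)$ to get $c\Psi''_J(k)$. Otherwise, since $s(J,1/4)\ge1/4$, some admissible pair has $s=1/4$. That pair gives $c\sqrt{JHk/\nu}\ge c\Psi''_J(k)$.

Finally, $J\ge G/3$ implies $\Psi_J\ge\Psi_G/\sqrt3$. ■

**Theorem 3.** *Let $\nu\in\{1,M\}$, $G\ge3$, $\Delta\le\min\{1/4,1/\nu\}$ and $L_0=\ln(2TH/\Delta)$. Suppose that*

$$T\ge2\nu dL_0,\qquad H\Delta\ge2\nu d^2L_0^2,\qquad k\ge\frac{\nu Q^2L_0^2}{GH}. \tag{5}$$

*Then $c\,\Psi_G(k)\le R^*_\nu(k)\le C\sqrt m\,\Psi_G(k)$. In particular, if $M\ge S^2$, then $R_\nu^*(k)$ equals $\Psi_G(k)$ up to absolute constants.*

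*Proof:* Conditions (5) imply those of Theorem 2, because $Q\ge\max\{T,GH\}$. Since $\Psi_D\le\sqrt m\,\Psi_G$, it remains to absorb the last term of (4). By (5),

$$QL_0\le\min\Big\{\frac{TH}{\nu\Delta},\sqrt{\frac{GHk}\nu}\Big\}\le\frac{\Psi''_G(k)}{\ln2}.$$

If $\ln k\le4L_0$, then $\ln(2kH)\le5L_0$, which suffices. Otherwise, $\frac\Delta T\sqrt{\nu Gk/H}\ge k^{1/4}$, so $\Psi''_G(k)\ge\frac14Q\ln k\ge\frac15Q\ln(2kH)$. ■

### B. Discussion

Let $M\ge S^2$ and $k_1=T^2H/G$, and assume (5).

For $\nu=1$, the minimax regret is of order $\sqrt{GHk}$ up to $k=k_1/\Delta^2$, and is logarithmic afterwards. For $k\le TH/\Delta^2$, the baseline (2) is of order $\sqrt{THk}$, so the gain is a factor $\sqrt{T/G}$. The rate involves $G$ rather than the rank bound $GS$, because one representative reports on all the settings it uses.

For independent devices, Theorem 3 gives

$$R_M^*(k)\asymp\begin{cases}\sqrt{GHk},&k\le k_1,\\ TH,&k_1\le k\le Mk_1,\\ \sqrt{GHk/M},&Mk_1\le k\le k_1/(M\Delta^2),\\ \dfrac{TH}{M\Delta}\ln\Big(1+\dfrac{M\Delta^2k}{k_1}\Big),&k\ge k_1/(M\Delta^2).\end{cases}$$

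In both cases, no algorithm can remove the product $TH$ from the eventual coefficient of $\ln k$.

These results have limits. Like the algorithm of [1], ours takes $\Delta$ as an input. The contention sequence may not react to the cloud's decisions. Optimality is meant in the worst case over the gap class. Outside (5), we do not claim that the last term of (4) is necessary. For $M<S^2$, the bounds may differ by a factor $\sqrt m\le\sqrt S$.

## V. Conclusions

In the range of Theorem 3, we have determined the order of the minimax regret in the service-oriented model of [1]. A hidden congestion map replaces the number of contention levels by the number of congestion levels throughout the square-root phases, and it postpones the logarithmic phase. Attaining the same order without knowing $\Delta$ remains open.

## Appendix A

**Lemma 1.**

*Proof:* At most one calibration, run or trial starts at each transaction, and its outcomes are i.i.d. given its start. Hoeffding's inequality gives $\Pr\{\mathcal E^c\}\le2K^2Se^{-2L}\le1/K$.

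On $\mathcal E$, a representative with $g(b)=g(h)$ is never deleted from $\mathcal C(h)$, since $r_n\le\varepsilon$. Hence a covered $h$ has $\eta(t,h)\le U(t,h)+\varepsilon$.

Once $t$ has calibrated all of $\mathcal B$, the values $U(t,\cdot)$ can only decrease during the era. So at an open slot, $U(t,h)<w-4\varepsilon$ for all $h$, and covered profiles have $\eta(t,h)<w-3\varepsilon$. On $\mathcal E$, a successful trial has $\eta(t,h)\ge w-3\varepsilon$. No covered profile is therefore added.

Each uncovered addition supplies a new pair in $\mathcal G\times\mathcal A$, which proves (i). When a successful trial ends, the era of its launch is over. Each context thus launches at most one successful trial per era, which proves (ii).

For (iii), let $h$ be uniform on $\mathcal H$ and let $a\ne a'$. Then

$$\Pr\{h_a=0\}=\frac{S-1}{M+S-1},\qquad\Pr\{h_a=h_{a'}=0\}=\frac{(S-1)(S-2)}{(M+S-1)(M+S-2)}.$$

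The second probability is at most the square of the first. Hence $Ez=m-1$, $Ez^2\le m^2$ and $E(m+z)^2\le4m^2$. This gives

$$\frac1{\omega(h)}\le\frac{4m^2H}{(m+z(h))^2}\le4H.$$

Suppose that an addition $b$ is followed by $j$ uncovered additions of the same level. These supply $j$ distinct settings outside $\sigma(b)$, so $z(b)\ge j$. The uncovered additions of one level thus contribute at most $4m^2H\sum_{j\ge0}(m+j)^{-2}\le8mH$. A final covered addition contributes at most $4H$. The total is at most $8DH+4H\le12DH$. ■

**Lemma 2.**

*Proof:* Call a run *interrupted* if it is ended, by time $\kappa$, by a deletion made in another context. Every other run ends with its own deletion, with its era, or at $\kappa$. There are at most $dH+T(d+1)$ such runs.

Consider a run in context $t$ whose profile is drawn from a set $A$. Let $\phi$ be the fraction of $h\in A$ for which $\mathcal C(h)$ shrinks during the run, including at its final transaction. We claim that, given the past,

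$$E\big[\mathbf 1\{\text{not interrupted}\}+\phi\big]\ge\tfrac12. \tag{6}$$

Fix all randomness except this draw. Consider the continuation in which nothing is added to $\mathcal B$ and $t$ deletes nothing. In it, the exploitation slots of the other contexts do not depend on the draw. Let $\zeta(h)$ be the first time at which $\mathcal C(h)$ shrinks in this continuation.

Let $X\subseteq A$ be the set of draws for which the actual run is interrupted, and put $\pi=|X|/|A|$. If $h\in X$ is drawn, the actual sets $\mathcal C(\cdot)$ agree with the continuation until the run ends, at time $\zeta(h)$. So $\phi|A|\ge|\{h'\in X:\zeta(h')\le\zeta(h)\}|$. Averaging over $h$ gives $E\phi\ge\pi^2/2$. Since $1-\pi+\pi^2/2\ge1/2$, (6) follows.

Now fix a context, an era and one of the at most $2/\varepsilon$ values of $u$. The sets $A$ of the corresponding runs are nested and decreasing. The quantity $\sum_{h\in A}(1+|\mathcal C(h)|)$ lies between $1$ and $(d+1)|A|$. From one such run to the next it drops by at least $\phi|A|$, so it is multiplied by at most $1-\phi/(d+1)$. The values $\phi$ of these runs thus sum to at most $1+(d+1)\ln((d+1)H)$.

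Summing (6) over all runs gives $E[N_{\rm run}]\le C(dH+d^2T\ln H/\varepsilon)\le C\Delta Q$. ■

**Lemma 3.**

*Proof:* Let $Z_i$ be i.i.d. rewards of mean $\eta$, and let $x>0$. By (3), $\exp(-8\nu x\sum_{i\le j}(Z_i-\eta+x))$ is a supermartingale. Ville's inequality gives

$$\Pr\Big\{\exists j:\sum_{i\le j}(Z_i-\eta+x)\le-1\Big\}\le e^{-8\nu x}. \tag{7}$$

Since $1/n\le\varepsilon$, a trial of $h_t^*$ launched with $x_l>0$ is successful with probability at least $1-e^{-8\nu x_l}\ge f(x_l)/2$.

Condition on the history at the start of an era. Consider the *frozen* process, in which no further additions are made. It agrees with the actual process until the era ends. Condition also on all exploitation seeds. They determine every exploitation slot of the frozen process, because exploration affects exploitation only through additions. The exploration slots of a context then depend only on that context's own exploration seeds. They are therefore independent across contexts.

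For an exploration slot $l$, let $l^+$ be the $n$th exploration slot of the same context, counting from $l$. Put $l^+=\infty$ if this slot does not occur by time $k$. This time is deterministic.

Let $O_t$ be the set of open slots of $t$ in the frozen process, up to and including the first launch of a successful trial. Let $\tau_t=l^+$ for that launch, with $\tau_t=\infty$ if there is none. Finite values of $\tau_t$ are distinct, and the actual era ends at $\tau=\min\{k,\min_t\tau_t\}$.

Put $s_t=\min\{k,\min_{t'\ne t}\tau_{t'}\}$. Let $F_t$ be the event that $\tau_t\le s_t$ and that the corresponding trial has profile $h^*_t$. The time $s_t$ is independent of the exploration seeds of $t$. We may therefore condition on it and sum the conditional success probabilities:

$$E\sum_{l\in O_t:\ l^+\le s_t}p_lf(x_l)\le\frac{2\Pr\{F_t\}}{\omega(h_t^*)}. \tag{8}$$

The events $F_t$ are disjoint, and on $F_t$ the actual era ends by adding $h^*_t$. By Lemma 1(iii), the right side of (8), summed over contexts and eras, has expectation at most $24DH$.

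Every open slot of the actual era with $l^+\le\tau$ appears on the left of (8). In each era, each context has fewer than $n$ other open slots. These contribute at most $(d+1)nT\lambda_0\le2H$ in total. ■

**Lemma 4.**

*Proof:* Fix $t$ and a benchmark $w$ with $x=\eta(t,h_t^*)-w\ge8\varepsilon$. Put $\rho=e^{-\nu x}$, so that $e^{\nu\Delta}\le\rho^{-2}$. Let $a_j$ be the expected number of trials of $h_t^*$ launched at $(t,w)$ with counter value $j$, and let $a=\sum_ja_j$.

Apply (7) with $x-3\varepsilon\ge5x/8$ in place of $x$. It shows that each such trial resets the counter with probability at least $1-\rho^5$. A launch with counter $j+1$ follows a launch with counter $j$ that did not reset it. Hence $a_{j+1}\le\rho^5a_j$, and so $\sum_{i\ge j}a_i\le\rho^{5j}a$. Summation by parts gives

$$\sum_{j\ge0}a_j\rho^{-2j}\le a\Big(1+(1-\rho^2)\sum_{j\ge1}\rho^{3j}\Big)\le2a.$$

Shifting the index once, we obtain $\sum_{j\ge1}a_je^{\nu\Delta j}\le2\rho^3a$.

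The rates $\lambda_l$ and $\lambda'_l$ are nonincreasing. Therefore $x$ times the expected number of open slots at $(t,w)$ is at most

$$\frac a{\omega(h_t^*)}\Big(\frac x{\lambda_k}+\frac{2x\rho^3}{\lambda'_k}\Big)\le\frac{af(x)}{\omega(h_t^*)}\Big(\frac1{\lambda_k}+\frac2{\nu\lambda'_k}\Big).$$

Here we used $x\le f(x)$ and $\nu xe^{-3\nu x}\le f(x)$.

The ratio $a/\omega(h_t^*)$ is the expected sum of $p_l$ over these slots. Summing over $(t,w)$ and applying Lemma 3 gives

$$E\sum_{l\text{ open}}y_l\le26DH\Big(\frac1{\lambda_k}+\frac2{\nu\lambda'_k}\Big)\le C\Big(\frac{DH}{\lambda_0}+\Psi'_D(k)+\Psi''_D(k)\Big).$$

Finally, $DH/\lambda_0\le dH/\varepsilon+d^2Tn\le CQL$. ■

**Lemma 5.**

*Proof: Cost of one trial.* Condition on the launch at $l$ of a profile with mean $\eta$. Let $\tau$ be the first $j\le n$ with $\sum_{i\le j}(Z_i-w)\le-1$, or $n$ if there is none. The trial is complete exactly when $I\le\tau$, which has probability $E\tau/n$. Hence

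$$E\ell_l\le2E\tau=2n\Pr\{\text{complete}\}.$$

Suppose that $\eta\le w-\varepsilon$. Since $w\le2$, Wald's identity gives $(w-\eta)E\tau\le3$. Also $\delta_l=x_l+w-\eta\le y_l+9(w-\eta)$. Thus

$$(\delta_l+y_l)E\ell_l\le54+12y_l/\varepsilon.$$

Suppose instead that $\eta>w-\varepsilon$. The trial is then complete but unsuccessful with probability at most $e^{-2L}$. Thus

$$(\delta_l+y_l)E\ell_l\le4n\big(\Pr\{\text{successful}\}+K^{-4}\big).$$

An open slot launches a trial with probability at most $\varepsilon$. Let $N_{\rm trial}$ be the number of launches. By Lemma 1(ii), the expectation in the statement is at most

$$54E[N_{\rm trial}]+12E\sum_{l\text{ open}}y_l+4n\big(T(d+1)+1\big).$$

By Lemma 4, it remains to show that $E[N_{\rm trial}]\le CV$.

*Launches with $|x_l|>8\varepsilon$.* The expected number with $x_l>8\varepsilon$ is at most $\frac18E\sum_{l\text{ open}}y_l\le CV$.

For $x_l<-8\varepsilon$, consider the $(j+1)$st play of a run on $h$, with $j\ge1$. Nothing was deleted after its $j$th play, so on $\mathcal E$ we have $U(t,h)\le\eta(t,h)+2r_j+\varepsilon$. Since $w\le U(t,h)+5\varepsilon$, this run slot $l$ satisfies

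$$0\le\delta_l\le x_l+6\varepsilon+2r_j. \tag{9}$$

On $\mathcal E$, an open slot with deficit below $-8\varepsilon$ therefore follows one of the first $n$ plays of a run. By Lemma 2, such slots launch at most $\varepsilon(nE[N_{\rm run}]+1)\le CQL$ trials in expectation.

*Launches with $|x_l|\le8\varepsilon$.* Each context has at most $17$ such benchmarks. Cut the launches of each triple $(t,w,h)$ into *cycles* at the resets of its counter. Only successful trials cause resets, so there are at most $17TH+T(d+1)\le19TH$ cycles.

Put $s_0=\sqrt{Dk/H}/T$. Then $\sum_l\lambda_l\le TH(2s_0+s_0^2)$. The expected number of first launches of cycles is thus at most

$$TH\min\{19,\,2s_0+s_0^2\}\le19\Psi'_D(k).$$

Let $v_i$ be the number of later launches in cycle $i$. Put $\beta=\nu\Delta$ and $s=\frac\Delta T\sqrt{\nu Dk/H}$. A launch with counter $j\ge1$ increases $\sum_i(e^{\beta v_i}-1)$ by at most $\beta e^{\beta j}$. Given the drawn profile, it has probability $\lambda'_le^{-\beta j}$. Hence

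$$E\sum_i(e^{\beta v_i}-1)\le\beta\sum_l\lambda'_l\le TH(2s+s^2).$$

Pad the list with empty cycles to length $19TH$. Jensen's inequality, over cycles and over the randomness, gives

$$E\sum_iv_i\le\frac{19TH}\beta\ln(1+2s+s^2)=38\Psi''_D(k).$$ ■

**Lemma 6.**

*Proof:* Calibration takes at most $nTd\le CQL$ slots. For runs, we work on $\mathcal E$ and use (9).

If $j\ge n$ and $\delta_l\ge\Delta=16\varepsilon$, then $x_l\ge8\varepsilon$ and $\delta_l\le2y_l$. If $1\le j<n$, then $r_j\ge\varepsilon$ and $\delta_l\le y_l+16r_j$. Since $1+16\sum_{j<n}r_j\le33L/\varepsilon$, the run slots cost at most

$$2\sum_{l\text{ run}}y_l+\frac{33L}\varepsilon N_{\rm run}.$$

By Lemma 2, the second term has expectation at most $CQL$.

To bound the first term, classify each run slot $l$ by the next visit to its context.

- The next visit is after $\kappa$ or in a later era, or does not exist. There are at most $T(d+1)$ such slots.
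- The next visit is open. It then has the same value of $y$.
- The next visit continues a trial launched in an earlier era. There are at most $nT(d+1)$ such slots.
- The next visit continues a trial launched at a slot $l_0$ of the same era. Benchmarks decrease in multiples of $\varepsilon$ during an era, so $y_l\le y_{l_0}+9(w_{l_0}-w_l)$.

In one context and one era, the benchmark falls by at most $1$ in total. The trials occupy disjoint time intervals and have at most $n$ slots each. The correction terms in the last case thus sum to at most $9nT(d+1)$. Consequently,

$$\sum_{l\text{ run}}y_l\le\sum_{l\text{ open}}(1+\ell_l)y_l+11nT(d+1).$$

Lemmas 4 and 5 complete the proof. ■

**Lemma 7.**

*Proof:* We plant at most one good profile in each of several groups of contexts. A prior of this type appears in [14].

Form $J$ groups of $q=\lfloor\theta/J\rfloor$ contexts. Visit each of these contexts $v=\lfloor k/(qJ)\rfloor\ge k/(2\theta)$ times, and ignore any remaining transactions. The recognition rates will not depend on the setting.

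A fixed profile $h_0$ has its own level, with rate $1/2$. Draw distinct profiles $b_1,\ldots,b_J\ne h_0$ uniformly, and give each its own level. All other profiles share the last level, with rate $1/2-\gamma$.

For each $i$, draw a context $t_i$ uniformly from group $i$, and a fair bit $\xi_i$. The level of $b_i$ has rate $1/2+\gamma$ in context $t_i$ if $\xi_i=1$. In all other cases it has rate $1/2-\gamma$. For $\nu=1$, all devices share one Bernoulli outcome. For $\nu=M$, they are independent. Every context has a unique best profile, and $\Delta_{\min}\ge\gamma\ge\Delta$.

Fix $i$ and condition on the variables of the other groups. The pair $(t_i,b_i)$ is uniform over $P=q(H-J)$ values. Since $H\ge2G$,

$$\frac{\theta H}{4J}\le P\le\frac{\theta H}J.$$

When $\xi_i=0$, the law $\mathbb P_0$ of the observations does not depend on this pair. Let $R_0$ be the regret in group $i$ under $\mathbb P_0$. When $\xi_i=1$ and the pair is $e$, denote the law by $\mathbb P_e$ and the regret in group $i$ by $R_e$. Let $N_e$ count the plays of $e$. Then

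$$R_0\ge\gamma\sum_eE_0N_e,\qquad R_e\ge\gamma E_e[v-N_e].$$

The conditional Bayes regret in group $i$ is $W/2$, where $W=R_0+P^{-1}\sum_eR_e$.

First, $\mathbb P_e\{N_e=0\}=\mathbb P_0\{N_e=0\}\ge1-E_0N_e$. Hence

$$W\ge\max\Big\{R_0,\ \gamma v\Big(1-\frac{R_0}{\gamma P}\Big)\Big\}\ge\frac\gamma2\min\{v,P\}. \tag{10}$$

Second, the chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_e)=2\nu\gamma\ln\Big(\frac{1+2\gamma}{1-2\gamma}\Big)E_0N_e\le9\nu\gamma^2E_0N_e.$$

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $\mathbb P_0(F)+\mathbb P_e(F^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0,\mathbb P_e))$ for every event $F$. Take $F=\{N_e\ge v/2\}$ and average over $e$. By Jensen's inequality and $R_0\le W$,

$$W\ge\frac{\gamma v}4\exp\Big(-\frac{9\nu\gamma W}P\Big).$$

Put $\chi=9\nu\gamma W/P$. Since $\exp(2\chi)-1\ge2\chi\exp(\chi)$, it follows that

$$W\ge\frac P{18\nu\gamma}\ln\Big(1+\frac{9\nu\gamma^2v}{2P}\Big). \tag{11}$$

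Summing $W/2$ over the $J$ groups, and inserting the bounds on $v$ and $P$ into (10) and (11), proves the lemma. ■
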